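# How Far Off-Policy Can $f$-Trajectory Balance Go? A Sharp Threshold for Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-trajectory balance losses follow the gradient of an $f$-divergence on-policy and keep the target as their global minimiser off-policy. We determine how far the second property can be strengthened to a guarantee about training. Consider a log-linear autoregressive model of horizon $H$ that contains the target and starts within distance $L$ of it. Let the sampler reweight whole sequences by factors in $[1-\varepsilon,1+\varepsilon]$, and put $\lambda=\varepsilon L\sqrt{H/8\pi}$. As $L\to0$ and $L^2H\to\infty$, the best worst-case KL error over all batch-normalised losses tends to the largest root of $a=\lambda(1-e^{-a})$. The lower bound is a one-parameter example that defeats every divergence, batch size and annealing schedule at once. The forward KL loss with a population normaliser attains the whole curve. Knowing the partition function does not raise the threshold $\lambda=1$. The threshold disappears if the loss places no penalty on over-sampling, and we give a loss of this kind that does not need the partition function.

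## 1 Introduction

Generative models are often tuned on samples that do not quite come from the current model. Rollouts are delayed, filtered, or produced by a separate inference engine. Regression losses on log-probabilities are attractive here because their minimiser does not depend on the sampler.

Fawkes and Hartford (2026) develop such a loss for every $f$-divergence, together with a batch-normalised version called DevGrad. They use these losses to tune language models off-policy without importance weights. Their off-policy guarantee says that the target minimises the loss under any sampler with enough support. It leaves open whether training finds the target, and which $f$ is the safest choice.

We answer both questions for log-linear autoregressive models. We assume that the target is realisable and that gradients are exact, so any failure is due to the loss and the sampler. Our contributions are:

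- We show that no loss in the family tolerates a mismatch above $(1+o(1))\sqrt{8\pi}/(L\sqrt H)$. At twice this mismatch, one example keeps every DevGrad loss at total variation distance about $0.8$ from the target forever.
- We prove a matching upper bound for the forward KL loss. It gives both the constant in the threshold and the error beyond it.
- We show that every $\alpha$-divergence loss with $\alpha>0$, including standard trajectory balance, can fail with no mismatch at all.
- We show that one-sided losses converge at every horizon under any bounded mismatch.

## 2 Related work

**Off-policy losses.** Trajectory balance is due to Malkin et al. (2022) and VarGrad to Richter et al. (2020). Hu et al. (2024) and Fawkes and Hartford (2026) relate general regression losses to $f$-divergences. Tang et al. (2025, Theorem 2) prove that the variance loss has a unique off-policy minimiser, and Bartoldson et al. (2025) use trajectory balance for asynchronous training. Cao et al. (2026) analyse off-policy policy gradients under a closure assumption on the policy class, which they note may fail for token-level parameterisations. Our lower bound uses such a parameterisation. We know of no earlier sharp mismatch threshold for these losses.

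**Failures of optimisation.** Policy gradients can have bad local optima even when the class contains the optimal policy (Bhandari and Russo, 2024). Foster et al. (2025) prove computational barriers for linear softmax models. Dall'Antonia et al. (2026) find spurious fixed points for modified trajectory balance gradients. Our main example concerns the unmodified gradients, and it includes the forward KL, whose on-policy objective is convex.

**Asymmetric updates.** The risks of lowering the probability of off-policy samples are studied by Ren and Sutherland (2025), Le Roux et al. (2025) and Arnal et al. (2025). One-sided regression appears in self-imitation learning (Oh et al., 2018). Section 5 combines that idea with the distance argument of Polyak (1969) and a linear anchor as in Bahmani and Romberg (2019). What we add there is that one-sidedness is necessary as well as sufficient.

## 3 Motivation in Tuning Autoregressive Models

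**Models.** Sequences $\mathbf y$ are the leaves of a finite tree of depth at most $H$. After a prefix $s$, the next token $z$ has probability
$$\pi_\theta(z\mid s)\propto\pi_{\rm ref}(z\mid s)\,e^{\langle\theta,\phi(s,z)\rangle},\qquad \|\phi(s,z)-\phi(s,z')\|\le1,$$
where $\pi_{\rm ref}>0$. Write $p_\theta$ for the law of $\mathbf y$. An *instance* consists of such a model, a target $p_\star=p_{\theta_\star}$, and a starting point with $\|\theta_0-\theta_\star\|\le L$. Put
$$\Delta=\log(p_\theta/p_\star),\qquad \sigma=L\sqrt H/2 .$$

**Losses.** A *loss* is a convex $C^1$ function $\ell\ge0$ with $\ell(0)=0$ and $\ell>0$ on $(-\infty,0)$. It is *two-sided* if it is positive on $(0,\infty)$, and *one-sided* if it vanishes there. The $f$-trajectory balance loss is defined by $\ell'(x)=f'(e^x)-f'(1)$. For differentiable $f$ with the standard normalisation $f''(1)=1$ it is two-sided, as are its tempered versions. The $\alpha$-divergences give $\ell'(x)=(e^{(\alpha-1)x}-1)/(\alpha-1)$. The forward KL is $\alpha=0$, and trajectory balance is the limit $\alpha=1$.

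**Training.** With samples from $\mu_t$, the expected update has the form
$$\dot\theta=-\mathbb E_{\mu_t}\big[h_t(\Delta)\,\nabla\log p_\theta\big].\tag{1}$$
The weight $h_t$ depends on how the partition function is handled.

- *Known normaliser:* $h=\ell'$.
- *Learned normaliser:* $h=\ell'(\cdot+c)$, where $c$ is the error in the learned $\log Z$, and $\dot c$ is a positive multiple of $-\mathbb E_\mu h(\Delta)$.
- *DevGrad:* for two-sided $\ell$, a batch of $B\ge2$ independent samples has loss $\min_c\frac1B\sum_i\ell(\Delta(\mathbf y_i)+c)$. We include the population version $B=\infty$, where $h=\ell'(\cdot+c)$ and $c$ solves $\mathbb E_\mu h(\Delta)=0$.

A *run* is a continuous, piecewise $C^1$ curve whose right derivative obeys these equations at every time. It continues for all $t\ge0$ unless it becomes unbounded.

**Definition 3.1.** A rule for choosing $h_t$ is *centred* if $h_t$ is nondecreasing, $\mathbb E_{\mu_t}h_t(\Delta)=0$, and $h_t(\Delta)\not\equiv0$ whenever $p_\theta\ne p_\star$.

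Every DevGrad loss is centred (Appendix A.1). The definition allows the divergence, the tempering and the batch size to change during training.

**Definition 3.2.** The sampler has *mismatch* $\varepsilon<1$ if $\mu_t\propto\rho_t\,p_{\theta_t}$ for some $\rho_t(\mathbf y)\in[1-\varepsilon,1+\varepsilon]$. The *scaled mismatch* is $\lambda=\varepsilon\sigma/\sqrt{2\pi}$.

**Why the horizon matters.** Let $K(\mathbf y)\ge0$ be the sum of $\mathrm{KL}(\pi_\theta(\cdot|s)\,\|\,\pi_{\theta_\star}(\cdot|s))$ over the proper prefixes $s$ of $\mathbf y$. Appendix A.1 shows that
$$M:=\langle\theta-\theta_\star,\nabla\log p_\theta\rangle=\Delta-K.\tag{2}$$
Consequently,
$$\frac{d}{dt}\,\frac12\|\theta-\theta_\star\|^2=-\frac{G}{\mathbb E_{p_\theta}\rho},\qquad G:=\mathbb E_{p_\theta}[\rho\,h(\Delta)M].\tag{3}$$

If $H=1$, then $K$ is constant, and every centred rule moves towards $\theta_\star$ under every such sampler. For longer sequences, $\Delta<0$ still implies $M<0$, so raising the probability of an under-sampled sequence always helps.

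For an over-sampled sequence, $M$ can have either sign and size of order $\sigma$. These contributions can nearly cancel on-policy. A mismatch of order $1/\sigma$ is then enough to reverse their sum.

## 4 A Sharp Threshold for the Whole Loss Family

Define
$$\boxed{\,a(\lambda)=\text{the largest root of }\ a=\lambda(1-e^{-a}).\,}$$
This function is continuous, vanishes for $\lambda\le1$, and is positive for $\lambda>1$.

| $\lambda$ | $\le1$ | $1.5$ | $2$ | $3$ |
|---|---|---|---|---|
| KL error $a(\lambda)$ | $0$ | $0.87$ | $1.59$ | $2.82$ |
| Lost mass $1-e^{-a(\lambda)}$ | $0$ | $0.58$ | $0.80$ | $0.94$ |

### 4.1 Lower Bound

The hard instance is a coin stopped by the sequential test of Wald (1945).

**Example 4.1.** Tokens are $z=\pm1$, with $\pi_\theta(z\mid s)\propto e^{\theta z/2}$. Fix $a>0$ and set
$$\delta=L/2,\qquad\theta_\star=-\delta,\qquad\theta_0=\delta,\qquad m=\tanh(\delta/2),$$
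$$i=\lceil a/\delta\rceil,\qquad j=\lfloor(1-\sigma^{-1/2})mH\rfloor.$$
Generation stops when the sum of the tokens reaches $-i$ or $j$, or after $H$ tokens. Let $N$ be the length of the sequence. The sampler slightly prefers long sequences:
$$\rho=1+\varepsilon\,\mathrm{sgn}(N-j/m).\tag{4}$$

**Theorem 4.2.** *Fix $\lambda>1$ and $0<a_0<a(\lambda)$. For all sufficiently small $L$ and sufficiently large $\sigma$, an instance from Example 4.1 with $\varepsilon=\lambda\sqrt{2\pi}/\sigma$ has the following properties.*

1. *Every run of every centred rule from any $\theta\ge\theta_0$ satisfies, at all times,*
$$\mathrm{KL}(p_\star\|p_{\theta_t})\ge a_0,\qquad \mathrm{TV}(p_\star,p_{\theta_t})\ge1-e^{-a_0}.\tag{5}$$
2. *For every two-sided loss with a learned normaliser, (5) holds from every point of a nondegenerate rectangle $[\theta_0,\theta_1]\times[c_1,c_2]$. Here the size of the length bias depends on $\theta$ and is at most $\varepsilon$.*

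*With a known normaliser, (5) also holds for every loss that is not one-sided. In that case $a_0>0$, the instance and the required ranges of $L$ and $\sigma$ depend on the loss as well as on $\lambda$.*

The example can be read as a fine-tuning task with a verifiable reward. Take $p_{\theta_0}$ as the reference model. Give reward $1$ for reaching $-i$ and $0$ for reaching $j$, and interpolate linearly on the rare unfinished sequences. Then $p_\star$ is the reward-tilted distribution with KL coefficient $\beta=1/(\delta(i+j))\sim2/\sigma^2$. The critical mismatch is therefore asymptotic to $\sqrt{\pi\beta}$. For the value $\beta=10^{-3}$ used by Fawkes and Hartford, this expression is about $5.6\%$.

### 4.2 Optimality of the Forward KL

**Theorem 4.3.** *There is an absolute constant $C$ with the following property. Let $L<1$ and $\sigma\ge1$, and suppose that*
$$\omega:=\tfrac12(1+e^{-L})-C\lambda/\sqrt\sigma>0.$$
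*Train with the forward KL loss, using either a known normaliser or DevGrad with $B=\infty$. On every instance, every run with scaled mismatch $\lambda$ satisfies*
$$\inf_t\mathrm{KL}(p_\star\|p_{\theta_t})\le a(\lambda/\omega).$$
*If $\lambda<\omega$, then $p_{\theta_t}\to p_\star$ and*
$$\int_0^\infty\mathrm{KL}(p_\star\|p_{\theta_t})\,dt\le \frac{L^2}{2(\omega-\lambda)}.$$

The bounds do not depend on the number of parameters, the vocabulary or the reference model.

Let $\mathrm{Err}(\ell,B)$ be the supremum of $\inf_t\mathrm{KL}(p_\star\|p_{\theta_t})$ over all instances and all DevGrad runs with scaled mismatch $\lambda$. Since $\omega\to1$ in the limit below, the two theorems match.

**Corollary 4.4.** *For fixed $\lambda\ge0$, as $L\to0$ and $\sigma\to\infty$,*
$$\inf_{\ell,\ 2\le B\le\infty}\mathrm{Err}(\ell,B)\longrightarrow a(\lambda).$$

An instance for a small $L$ is also an instance for any larger $L$. Hence the best tolerable mismatch is $\Theta(H^{-1/2})$ for each fixed $L<1$.

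### 4.3 Other $\alpha$-Divergences

Many common losses do not reach the threshold.

**Proposition 4.5.** *Let $\alpha>0$. For all sufficiently small $L$ and sufficiently large $\sigma$, there is a one-parameter instance on which on-policy training with the $\alpha$-divergence loss stays bounded away from $p_\star$. This holds for a known normaliser, a learned normaliser, and DevGrad with $B=\infty$.*

## 5 Removing the Threshold with One-Sided Losses

We now drop the condition $f''(1)=1$. The main example is the forward KL loss cut off at zero:
$$\ell_0(x)=(e^{-x}+x-1)\,\mathbf 1\{x<0\}.$$
Its on-policy gradient is still that of an $f$-divergence, with $f(u)=(u-1-\log u)\mathbf 1\{u<1\}$.

**Theorem 5.1.** *Take any instance, and suppose that $\mu_t\ge\gamma\min(p_{\theta_t},p_\star)$ at all times, for some $\gamma>0$. Write $k_t=\mathrm{KL}(p_\star\|p_{\theta_t})$.*

1. *With a known normaliser, every one-sided loss gives $k_t\to0$. The loss $\ell_0$ satisfies the horizon-free bound*
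$$\int_0^\infty\frac{k_t^2}{1+k_t}\,dt\le\frac{L^2}{2\gamma}.$$
2. *With an unknown normaliser, use $h=\ell_0'(\cdot+c)$ and*
$$\dot c=-\mathbb E_{\mu_t}\ell_0'(\Delta+c)-\frac1{1+t}.$$
*Then $k_t\to0$ and $c_t\to0$ from every starting point.*

The second update uses only the observable residual $\Delta+c$. It needs no knowledge of $Z$, $\gamma$ or the sampler's probabilities.

Any mismatch $\varepsilon<1$ gives $\gamma=(1-\varepsilon)/(1+\varepsilon)$. Together with Theorem 4.2, this yields a characterisation. With a known normaliser, a loss tolerates a fixed positive mismatch at all horizons if and only if it is one-sided.

## 6 Conclusion

For autoregressive models, the off-policy validity of $f$-trajectory balance extends to a convergence guarantee only for mismatch of order $H^{-1/2}$. In the limit of Corollary 4.4, no other divergence or annealing schedule improves on batch-normalised forward KL. Removing the penalty on over-sampling removes the threshold.

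Our results concern expected gradient flows without importance weights. The hard sampler has a length bias, and we do not claim the same threshold when the sampler must be an earlier checkpoint. The lower bound covers every batch size, but the matching DevGrad upper bound is proved only for $B=\infty$.

## References

- Arnal, C., et al. (2025). Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. arXiv:2506.20520.
- Bahmani, S. and Romberg, J. (2019). Solving equations of random convex functions via anchored regression. *Foundations of Computational Mathematics*.
- Bartoldson, B., et al. (2025). Trajectory balance with asynchrony. arXiv:2503.18929.
- Bhandari, J. and Russo, D. (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
- Cao, H., Yuan, Y. and Xie, T. (2026). Anatomy of off-policy policy gradient. arXiv:2610.25725.
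- Dall'Antonia, P., Csillag, D. and Mesquita, D. (2026). Rethinking GFlowNet training: Negative reinforce dynamics. arXiv:2610.38994.
- Fawkes, J. and Hartford, J. (2026). $f$-Trajectory balance: A loss family for tuning GFlowNets, generative models, and LLMs with off- and on-policy data. arXiv:2605.15417.
- Foster, D., Mhammedi, Z. and Rohatgi, D. (2025). Is a good foundation necessary for efficient reinforcement learning? *COLT*.
- Hu, R., Zhang, Y., Li, Z. and Huang, L. (2024). Beyond squared error: Exploring loss design for enhanced training of generative flow networks. arXiv:2410.02596.
- Le Roux, N., et al. (2025). Tapered off-policy REINFORCE. arXiv:2503.14286.
- Malkin, N., et al. (2022). Trajectory balance: Improved credit assignment in GFlowNets. *NeurIPS*.
- Oh, J., Guo, Y., Singh, S. and Lee, H. (2018). Self-imitation learning. *ICML*.
- Polyak, B. (1969). Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*.
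- Ren, Y. and Sutherland, D. (2025). Learning dynamics of LLM finetuning. *ICLR*.
- Richter, L., et al. (2020). VarGrad: A low-variance gradient estimator for variational inference. *NeurIPS*.
- Tang, Y., Cohen, T., Zhang, D., Valko, M. and Munos, R. (2025). RL-finetuning LLMs from on- and off-policy data with a single algorithm. arXiv:2503.19612.
- Wald, A. (1945). Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*.

## Appendix A. Proofs and Derivations

Write $p=p_\theta$, $\mathbb E=\mathbb E_p$, $\mathbb E_\star=\mathbb E_{p_\star}$, $k=\mathrm{KL}(p_\star\|p)$ and $x_\pm=\max(\pm x,0)$. The letter $C$ denotes absolute constants that may change from line to line.

### A.1 Preliminaries

**Token-level identities.** Fix a prefix $s$ with next-token laws $\pi$ and $\pi_\star$, and let
$$\xi(z)=\langle\theta-\theta_\star,\ \phi(s,z)-\mathbb E_\pi\phi(s,\cdot)\rangle,\qquad F(r)=\log\mathbb E_\pi e^{-r\xi}.$$
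Then $\log(\pi/\pi_\star)=\xi+F(1)$ and $F(1)=\mathrm{KL}(\pi\|\pi_\star)$. Summing along a sequence proves (2). The partial sums $M_n$ of $\xi$ form a martingale under $p$, so $\mathbb EM=0$.

Suppose $\|\theta-\theta_\star\|\le L$. Then $\xi$ ranges over an interval of length at most $L$, and $|\log(\pi/\pi_\star)|\le L$. For $r\in[0,1]$, the laws proportional to $\pi e^{-r\xi}$ have pairwise density ratios at least $e^{-L}$. Since $F''(r)$ is the variance of $\xi$ under such a law, $F''(r)\ge e^{-L}F''(r')$ for $r,r'\in[0,1]$. Also,
$$\mathrm{KL}(\pi\|\pi_\star)=\int_0^1rF''(1-r)\,dr,\qquad \mathrm{KL}(\pi_\star\|\pi)=\int_0^1rF''(r)\,dr.$$
Therefore
$$\mathrm{KL}(\pi\|\pi_\star)\ge\tfrac12e^{-L}\mathrm{Var}_\pi\xi,\qquad \mathrm{KL}(\pi\|\pi_\star)\ge e^{-L}\mathrm{KL}(\pi_\star\|\pi).\tag{6}$$

**DevGrad is centred.** The function $\mathcal L(x)=\min_c\frac1B\sum_i\ell(x_i+c)$ is symmetric, convex and invariant under common shifts. It vanishes exactly on constant vectors. Its partial derivatives are $\ell'(x_i+c)/B$ at a minimising $c$, so they agree with the stop-gradient update. Thus (1) holds with
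$$h(x)=B\,\mathbb E_\mu\,\partial_1\mathcal L(x,\Delta(\mathbf y_2),\dots,\Delta(\mathbf y_B)).$$
Convexity makes $h$ nondecreasing, and shift invariance gives $\mathbb E_\mu h(\Delta)=0$. Convexity also gives $\mathbb E_\mu[h(\Delta)\Delta]\ge\mathbb E_\mu\mathcal L$, which is positive unless $p=p_\star$. For $B=\infty$ the three properties are immediate.

### A.2 Proof of Theorem 4.2

Fix $a>0$ in Example 4.1 and put $q=1-e^{-a}$. Limits are taken along an arbitrary sequence with $L\to0$ and $\sigma\to\infty$. Until Step 4 we work at $\theta=\theta_0$.

Extend the tokens to an infinite independent sequence with partial sums $S_n$. The mean step is $m$ under $p$ and $-m$ under $p_\star$. We have
$$\Delta=\delta S_N,\qquad M=X_N,\qquad X_n:=\delta(S_n-mn).$$
Let $D$ and $U$ be the events that generation stops at $-i$ and at $j$, and let $O$ be the remaining event. Put $a'=\delta i$ and $b=\delta j$. Then $\Delta=-a'$ on $D$, $\Delta=b$ on $U$, and $\Delta$ lies between these values on $O$. Moreover $a'\to a$ and $b\sim\delta mH\sim\sigma^2/2$.

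**Step 1: on-policy averages.** Hoeffding's inequality gives
$$p(O)\le p(S_H<j)\le e^{-m^2H/(2\sigma)}=e^{-(1+o(1))\sigma/8}.$$
Also $p_\star(O)\le e^{a'}p(O)$ and $p_\star(U)\le e^{-b}$. Both $|\Delta|$ and $|M|$ are $O(\sigma^2)$ everywhere. So $O$ contributes $o(1)$ to their expectations under either law, and $U$ contributes $o(1)$ under $p_\star$. Since $p=e^{-a'}p_\star$ on $D$,
$$p_\star(D)\to1,\qquad p(D)\to1-q,\qquad p(U)\to q,\qquad k\to a.\tag{7}$$

Wald's identity gives $\delta m\,\mathbb E_\star N=-\mathbb E_\star\Delta=k$. Hence $\mathbb E_\star M=-2k\to-2a$. Changing measure on $D$ and then using $\mathbb EM=0$, we obtain
$$\mathbb E[M;D]\to-2a(1-q),\qquad \mathbb E[M;U]\to2a(1-q).\tag{8}$$

**Step 2: fluctuations on $U$.** We claim that
$$\mathbb E[|M|;U]\ge\big(q\sqrt{2/\pi}-o(1)\big)\sigma.\tag{9}$$

Let $N'$ be the first time the unstopped walk reaches $j$, so that $M=X_{N'}$ on $U$. Put $n_1=\lfloor j/m\rfloor$ and $n_0=\lceil H/\sqrt\sigma\rceil$. Wald's identities give $\mathbb EN'=j/m\le H$ and $\mathbb EX_{N'}^2\le\sigma^2$. Since $|N'-n_1|\le1+|X_{N'}|/(\delta m)$, optional stopping gives
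$$\mathbb E(X_{N'}-X_{n_1})^2\le\delta^2\,\mathbb E|N'-n_1|\le\delta^2+\delta\sigma/m=O(\sigma).$$
Also $\mathbb EX_{n_0}^2\le\delta^2n_0=o(\sigma^2)$. We may therefore replace $M$ in (9) by $Y=X_{n_1}-X_{n_0}$.

Let $U_0$ be the complement of $D\cap\{N\le n_0\}$. It contains $U$ and is independent of $Y$. By Markov's inequality,
$$p(U_0\setminus U)\le p(O)+p_\star(N>n_0)\le p(O)+\frac{k}{\delta mn_0}\to0.$$
As $\mathbb EY^2\le\sigma^2$, Cauchy–Schwarz gives $\mathbb E[|Y|;U]=p(U_0)\,\mathbb E|Y|-o(\sigma)$. Finally, $n_1-n_0\sim H\to\infty$. The central limit theorem and the second-moment bound give $\mathbb E|Y|/\sigma\to\sqrt{2/\pi}$. This proves (9).

**Step 3: the drift for an arbitrary weight.** Let $h$ be nondecreasing, with $h_U:=h(b)\ge0$, $h_D:=-h(-a')\ge0$ and $h_U+h_D>0$. Put $w=h_U/(h_U+h_D)$. On $O$ we have $|h(\Delta)|\le h_U+h_D$, so all errors below are uniform in $h$.

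Since $\varepsilon\to0$, (7) gives, for every admissible $\rho$,
$$\frac{\mathbb E[\rho h(\Delta)]}{h_U+h_D}=w-(1-q)+o(1).\tag{10}$$
Similarly,
$$\frac{G}{h_U+h_D}=w\,\mathbb E[\rho M;U]-(1-w)\,\mathbb E[\rho M;D]+o(1).$$
On $D$ we have $M<0$, so $\rho$ changes the second expectation by only $o(1)$. On $U$ we have $M=\delta(j-mN)$, so the bias (4) gives $\rho M=M-\varepsilon|M|$. By (8) and (9),
$$\frac{G}{h_U+h_D}\ \begin{cases}=2a(1-q)+o(1)&\text{if }\rho\equiv1,\\ \le2a(1-q)-2\lambda qw+o(1)&\text{under (4).}\end{cases}\tag{11}$$
By (3), $G<0$ means $\dot\theta>0$.

**Step 4: centred rules.** Choose $a\in(a_0,a(\lambda))$, so that $a<\lambda q$. A centred rule has $h_U,h_D>0$, and (10) gives $w=1-q+o(1)$. The second bound in (11) becomes $2(1-q)(a-\lambda q)+o(1)$, which is negative. Thus $\dot\theta>0$ whenever $\theta=\theta_0$.

A run cannot pass below $\theta_0$, because its right derivative at the last preceding visit to $\theta_0$ would be nonpositive.

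The function $\theta\mapsto\mathrm{KL}(p_\star\|p_\theta)$ is convex and minimised at $\theta_\star$, so it is nondecreasing on $[\theta_0,\infty)$. Changing any token from $+1$ to $-1$ preserves the event $D$, so $p_\theta(D)$ is nonincreasing in $\theta$. Hence (7) implies (5) for every $\theta\ge\theta_0$. This proves part 1.

**Step 5: learned normaliser.** At $\theta_0$ we have $h_U=\ell'(b+c)$ and $h_D=-\ell'(c-a')$. As $c$ goes from $-b$ to $a'$, the ratio $w$ goes continuously and monotonically from $0$ to $1$. Fix a small $\nu>0$ with $a(1-q)<\lambda q(1-q-\nu)$. Choose $c_1<c_2$ at which $w$ equals $1-q-\nu$ and $1-q+\nu$.

By (10), $\dot c>0$ at $c_1$ and $\dot c<0$ at $c_2$, for every admissible $\rho$. By (11), throughout $[c_1,c_2]$ we have $\dot\theta>0$ under (4) and $\dot\theta<0$ under $\rho\equiv1$. By continuity and compactness, these strict inequalities persist on some interval $[\theta_0,\theta_1]$.

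Let the size of the bias decrease linearly from $\varepsilon$ at $\theta_0$ to $0$ at $\theta_1$. The vector field then points strictly inwards on all four sides of the rectangle. This proves part 2.

**Step 6: known normaliser.** If $\ell$ is not one-sided, then $\ell'(x_0)>0$ for some $x_0$. Since $\ell'(0)=0$, we can choose $a>0$ with
$$1+|\ell'(-2a)|/\ell'(x_0)<\lambda.$$
Eventually $b\ge x_0$ and $a'\le2a$, so $\lambda w$ exceeds $1$ by a fixed amount. As $a(1-q)\le q$, (11) gives $G<0$. The argument of Step 4 now yields (5) with $a_0=a/2$. ∎

### A.3 Proof of Theorem 4.3

The main task is to bound the contribution of over-sampled sequences that push in the wrong direction. We first need a martingale estimate, which follows from Lindeberg's replacement method.

**Lemma A.1.** *Let $Y$ be the sum of at most $H$ martingale differences, each conditionally supported in an interval of length $L\le1$. Then*
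$$\mathbb EY_-\le\Gamma:=\frac{\sigma}{\sqrt{2\pi}}+C\log(2+\sigma).$$

*Proof.* Pad the martingale with zeros to $H$ steps. Let $W$ be standard normal and $\varphi(x,s)=\mathbb E(x+\sqrt sW)_-$. This function is convex in $x$, is at least $x_-$, and satisfies $|\partial_x^3\varphi|\le1/s$. Put $s_n=1+(H-n)L^2/4$.

Each difference $\xi_n$ has conditional variance at most $L^2/4$ and absolute value at most $L$. Taylor expansion and convexity give, conditionally on the past,
$$\mathbb E\varphi(x+\xi_n,s_n)\le\mathbb E\varphi(x+LW/2,s_n)+\frac{CL^3}{s_n}=\varphi(x,s_{n-1})+\frac{CL^3}{s_n}.$$
Iterate this inequality. The result follows from $\varphi(0,s_0)=\sqrt{(1+\sigma^2)/(2\pi)}$ and $\sum_nL^3/s_n\le1+4\log(1+\sigma^2)$. ∎

**Lemma A.2.** *If $\|\theta-\theta_\star\|\le L\le1$ and $\sigma\ge1$, then*
$$R:=\sum_{\mathbf y}(p-p_\star)_+M_-\le\frac{\sigma}{\sqrt{2\pi}}(1-e^{-k})+C\sqrt\sigma\,k.$$

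*Proof.* Let $\Delta_n$ and $K_n$ be the partial sums of $\Delta$ and $K$. Let $\tau$ be the first time that $\Delta_n\ge\sigma$, or the end of the sequence if there is no such time. Put $E=\{\Delta_\tau\ge\sigma\}$, and define
$$\psi(x)=(1-e^{-x})_+,\qquad g(x)=1-(1+x)e^{-x}\ge0.$$
Outside $E$, the sequence ends at $\tau$. On $E$, we have $\psi(\Delta)\le1\le2\psi(\Delta_\tau)$. Applying Lemma A.1 to $M-M_\tau$, conditionally on the prefix at $\tau$, gives
$$R=\mathbb E[\psi(\Delta)M_-]\le2\,\mathbb E[\psi(\Delta_\tau)|M_\tau|]+\Gamma\,p(E).\tag{12}$$

*The first term.* By a change of measure and the chain rule for KL,
$$\mathbb Eg(\Delta_\tau)=-\mathbb E_\star\Delta_\tau\le k.$$
Comparing derivatives on $[0,\infty)$ shows that $\psi^2\le2g$, so $\mathbb E\psi(\Delta_\tau)^2\le2k$.

Next, $x+e^{-x}-1\le C(1+x_+)g(x)$ for all $x$, because the ratio of the two sides has finite limits at $0$ and $\pm\infty$. We also have $\Delta_\tau\le\sigma+1$. By (6), $\mathbb EM_\tau=0$ and $\mathbb Ee^{-\Delta_\tau}=1$,
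$$\mathbb EM_\tau^2\le2e\,\mathbb EK_\tau=2e\,\mathbb E[\Delta_\tau+e^{-\Delta_\tau}-1]\le C\sigma k.$$
Cauchy–Schwarz bounds the first term of (12) by $C\sqrt\sigma\,k$.

*The second term.* Put $P=p(E)$, so that $p_\star(E)\le e^{-\sigma}P$. Apply the Gibbs variational inequality $k\ge\mathbb E_\star\Phi-\log\mathbb Ee^\Phi$ to $\Phi=-\sigma\mathbf 1_E$. It gives
$$1-(1-e^{-\sigma})P\ge e^{-k-\sigma p_\star(E)}\ge e^{-k}-\sigma e^{-\sigma}P.$$
Hence $g(\sigma)P\le1-e^{-k}$. For $\sigma\ge1$ we have $\Gamma/g(\sigma)\le\sigma/\sqrt{2\pi}+C\sqrt\sigma$. Since $1-e^{-k}\le k$, the lemma follows. ∎

**The drift inequality.** Assume $\|\theta-\theta_\star\|\le L$. By (2), (6) and the chain rule,
$$J:=\sum(p-p_\star)M=k+\mathbb E_\star K\ge(1+e^{-L})k.$$
If the constant in the theorem is large enough, $\omega>0$ implies $\varepsilon\le1/17$.

With a known normaliser, $h(x)=1-e^{-x}$, so $G=\sum\rho(p-p_\star)M$. Where $p<p_\star$ we have $M\le\Delta<0$. The negative terms of $J$ therefore sum to exactly $-R$, and
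$$G\ge(1-\varepsilon)J-2\varepsilon R.$$

For DevGrad with $B=\infty$, $h(x)=1-re^{-x}$ with $r=\mathbb E\rho/\mathbb E_\star\rho$. This adds $(1-r)\,\mathbb E_\star[\rho M]$ to $G$. Let $v=\|p-p_\star\|_1$. Then $|1-r|\le2\varepsilon v$. Since $\mathbb E_\star M_+\le\mathbb E_\star\Delta_+\le v/2$, we also have $\mathbb E_\star|M|\le J+v$. Now $v\le2$, and Pinsker's inequality gives $v^2\le2k\le2J$. So the added term has absolute value at most $4\varepsilon v(J+v)\le16\varepsilon J$.

In both cases, Lemma A.2 and $\varepsilon=\lambda\sqrt{2\pi}/\sigma$ give
$$G\ge(1-17\varepsilon)J-2\varepsilon R\ge2\big[\omega k-\lambda(1-e^{-k})\big].\tag{13}$$

**Consequences for training.** Suppose $\inf_tk_t>a(\lambda/\omega)$. Then the right side of (13) is bounded below by a positive constant. By (3), the run stays in the ball of radius $L$, and its squared distance to $\theta_\star$ decreases at least at a fixed rate forever. This is impossible, which proves the first claim.

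If $\lambda<\omega$, this strict inequality also holds for a slightly larger radius $L$. By (3) and (13), the distance to $\theta_\star$ is then nonincreasing. Using $\mathbb E\rho\le2$,
$$\frac d{dt}\,\frac12\|\theta-\theta_\star\|^2\le-(\omega-\lambda)k_t.$$
Integrating gives the stated bound. The velocity is bounded on the ball, so $k_t$ is Lipschitz in $t$. A nonnegative integrable Lipschitz function tends to zero. ∎

### A.4 Proof of Proposition 4.5

Use the coin of Example 4.1 with a different stopping rule, and put $u=\alpha-1$. On-policy we have $\mathbb EM=0$. So for every value of $c$, the sign of $G$ at $\theta_0$ is the sign of $\mathbb E[e^{u\Delta}M]/u$, or of $\mathbb E[\Delta M]$ when $u=0$. As in Step 4 of Appendix A.2, it suffices to make this quantity negative.

Measure time by $t=\delta^2n$. As $L\to0$, Donsker's theorem gives $(M,\Delta)\Rightarrow(W_t,W_t+t/2)$ on bounded intervals, where $W$ is Brownian motion. Hoeffding's maximal inequality gives uniform integrability of the expressions above. Each stopping rule below is bounded and almost surely continuous in the Brownian path, so we may compute in the limit. Each fits within the horizon once $\sigma^2>2+T$.

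**Case $0<\alpha<1$.** Stop at time $1$ if $W_1\ge0$, and at time $1+T$ otherwise. Then
$$\mathbb E[e^{u\Delta}M]=\mathbb E[e^{u\Delta_1}W_1;W_1\ge0]+e^{\alpha uT/2}\,\mathbb E[e^{u\Delta_1}(W_1+uT);W_1<0].$$
The first term is positive, and the second tends to zero as $T\to\infty$. Dividing by $u<0$ gives a negative value.

**Case $\alpha=1$.** Stop at time $1$ if $W_1\ge-2$, and at time $1+T$ otherwise. Then
$$\mathbb E[\Delta M]=1+T\,\mathbb E[1+W_1/2;\,W_1<-2],$$
which is negative for large $T$.

**Case $\alpha>1$.** Stop at time $1$ if $W_1\ge0$. Otherwise stop at the next zero of $W$ or at time $1+T$, whichever comes first. Paths stopped at time $1$ contribute a constant to $\mathbb E[e^{u\Delta}M]$, and all other paths contribute at most zero. By the reflection principle, a path survives to time $1+T$ and ends in $[-2,-1]$ with probability of order $T^{-3/2}$. These paths contribute a negative amount of order $T^{-3/2}e^{uT/2}$, which dominates for large $T$. ∎

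### A.5 Proof of Theorem 5.1

Put $x=\Delta+c$, with $c=0$ when the normaliser is known. A one-sided loss has $\ell'\le0$. By (2) and convexity,
$$\ell'(x)(M+c)=\ell'(x)(x-K)\ge\ell'(x)\,x\ge\ell(x)\ge0.\tag{14}$$

**Part 1.** By (14), $\|\theta-\theta_\star\|$ is nonincreasing. Hence $|\Delta|\le LH$ and $\mu_t\ge\gamma e^{-LH}p_\star$. Jensen's inequality gives
$$\frac d{dt}\,\frac12\|\theta-\theta_\star\|^2\le-\gamma e^{-LH}\ell(-k_t).$$
So $\ell(-k_t)$ is integrable. It is also Lipschitz in $t$, and therefore $k_t\to0$.

For $\ell_0$ we have $\ell_0'(x)x=(e^{x_-}-1)x_-$. Moreover,
$$\min(p,p_\star)=p_\star e^{-\Delta_-}\ge p_\star e^{-x_--c_+}.$$
The function $\chi(z)=z^2/(1+z)$ is convex and increasing on $[0,\infty)$, and $\chi(z)\le z(1-e^{-z})$. Since $\mathbb E_\star x_-\ge(k-c)_+$, Jensen's inequality gives
$$\mathbb E_\mu[\ell_0'(x)x]\ge\gamma e^{-c_+}\chi\big((k-c)_+\big).\tag{15}$$
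Taking $c=0$ and integrating proves the horizon-free bound.

**Part 2.** Let $\eta=1/(1+t)$ and $V=\frac12(\|\theta-\theta_\star\|^2+c^2)$. By (14) and (15),
$$\dot V\le-\gamma e^{-c_+}\chi\big((k-c)_+\big)-\eta c.\tag{16}$$
If $\eta\le\gamma'/4$, then $\gamma'\chi(z)\ge2\eta z-2\eta^2/\gamma'$ for all $z\ge0$. To see this, use $\chi(z)\ge z^2/2$ for $z\le1$ and $\chi(z)\ge z/2$ for $z\ge1$. Hence, whenever $4\eta\le\gamma'\le\gamma e^{-c_+}$,
$$\dot V\le-\eta\,\big(k+|k-c|\big)+2\eta^2/\gamma'.\tag{17}$$

We first show that the run is bounded. By (16), $\dot V\le\sqrt{2V}$, so $V$ is bounded on finite intervals. For large $t$, (16) gives $\dot V\le0$ when $c>0$, and (17) gives $\dot V\le2\eta^2/\gamma$ when $c\le0$. Since $\int\eta^2<\infty$, $V$ is bounded.

It follows that (17) holds for all large $t$ with one fixed $\gamma'>0$. Since $\int\eta=\infty$, there are times $t_n\to\infty$ at which $k\to0$ and $c\to0$. Along a subsequence, $\theta_{t_n}$ converges to some $\bar\theta$ with $p_{\bar\theta}=p_\star$.

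Inequality (17) remains valid with $\bar\theta$ in place of $\theta_\star$. For that choice, $V(t_n)\to0$ and
$$\sup_{t\ge t_n}V(t)\le V(t_n)+\frac2{\gamma'}\int_{t_n}^\infty\eta^2\,dt\longrightarrow0.$$
Thus $\theta_t\to\bar\theta$ and $c_t\to0$. ∎
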